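\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bSigma}{\mathbf\Sigma}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bO}{\mathbf O}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bu}{\bm u}
\newcommand{\calC}{\mathcal C}
\newcommand{\calH}{\mathcal H}
\newcommand{\calR}{\mathcal R}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
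\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Admissible Ridge Values for Hotelling-Type Tests in High-Dimensional Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge-regularized Hotelling-type (RHT) change-point tests are aggregated over a grid of ridge values, on the premise that each value suits some mean shift. We determine exactly when this premise holds. For Gaussian data with dimension proportional to the sample size, we attach to every ridge value $\lambda$ an explicit positive measure. It describes the only mean shifts for which the RHT statistic is asymptotically the invariant log-likelihood ratio. The RHT scan is asymptotically admissible among all invariant tests if and only if this measure is carried by the population spectrum. For a connected spectrum the condition is $\lambda\ge\lambda_c$, with $\lambda_c$ in closed form. Below the threshold, and in the absence of outlying small eigenvalues, a data-driven signed combination of ridge statistics is more powerful against every local jump. The maximum over a grid is admissible exactly when every grid point is, whereas the Cauchy combination is never admissible.
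\end{abstract}

\section{Introduction}

In fixed dimension, Hotelling's $T^2$ test has a decision-theoretic justification. It cannot be uniformly improved, and it is a Bayes test for a suitable prior; see Stein \cite{stein} and Kiefer and Schwartz \cite{kiefer}. The same standard has been applied to rules for combining tests. In Gaussian shift models, a rule with a nonconvex acceptance region can be improved; see Birnbaum \cite{birnbaum} and Matthes and Truax \cite{matthes}.

When the dimension $p$ is proportional to the sample size $n$, the $T^2$ test loses power or is undefined; see Bai and Saranadasa \cite{bs96}. Chen et al.\ \cite{chen} and Li et al.\ \cite{li20} repaired it by adding $\lambda\bI_p$ to the sample covariance matrix. Li and Xu \cite{lixu} brought this device to change-point detection and take the maximum of the resulting RHT scans over a grid of ridge values. Zhao, Zhou and Feng \cite{zzf} combine the scans by the Cauchy rule of Liu and Xie \cite{liuxie} and measure its performance against the best single value on the grid. Song, Wen and Feng \cite{song} extend the aggregation to elliptical data.

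The available optimality results start from a prior on the mean shift, or a family of priors, and optimize within a class of quadratic forms. The class is the ridge family in Li et al.\ \cite{li20}, a parametric family of spectral shrinkers in Li, Aue and Paul \cite{lap}, and a nonparametric family, for $p<n$, in Robinson and Latimer \cite{rl}. A test that beats a ridge value under one prior may lose to it under another, so these results do not decide whether that value belongs on a grid. A ridge quadratic form also arises as a Bayes factor under an inverse-Wishart prior, as in \cite{bayesqf}, but such a prior dictates the shape of the population spectrum. We therefore ask the inverse question. Given the population spectrum and a ridge value, against which mean shifts is the RHT test optimal, and can it be beaten against all mean shifts at once? The closest analogue known to us concerns prediction, where Stark, K\"ostenberger and D\"ornemann \cite{stark} characterize the signals for which ridge regression is the best spectral filter.

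This paper answers both parts of the question, with all tests invariant under rotations and translations as competitors. Let $p/n\to\gamma$ and let $H$ be the limiting population spectral distribution. At the point $-\lambda$, the Mar\v cenko--Pastur equation has one negative root, which gives the usual deterministic equivalent. It may also have positive roots outside $\supp H$, which are normally discarded. We prove that the RHT scan is admissible if and only if there is no such root. When $\supp H$ is an interval with left endpoint $b$, the condition is
\begin{equation}\label{eq:lc}
\lambda\ \ge\ \lambda_c:=b\left\{\gamma\int\frac{\tau}{\tau-b}\,H(d\tau)-1\right\}.
\end{equation}
The reason is that every ridge statistic is tuned to one distribution of signal energy over the population eigenvalues, and a discarded root is an atom of that distribution. We also construct a data-driven test that dominates ridge values below $\lambda_c$, and we settle the admissibility of both aggregation rules. For the identity, Toeplitz and exponential-decay designs of \cite{zzf}, no ridge value is admissible. For their polynomial-decay design, every ridge value is.

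Section~2 recalls the ridge scans and defines the local alternatives. Section~3 contains the four theorems. Section~4 evaluates the criterion for specific spectra, and Section~5 discusses its scope. All proofs are in the Appendix.

\section{Problem formulation, ridge scans and local alternatives}

\subsection{Problem formulation and ridge scans}

We use the single-change setting of \cite{lixu,zzf}. The observations are
\[
\bm X_j=\bm\mu+\bm\delta\,1\{j>k_\theta\}+\bSigma_p^{1/2}\bm Z_j,\qquad j=1,\ldots,n,\qquad k_t=\lfloor nt\rfloor .
\]
The trimming constant $\varepsilon\in(0,1/2)$ is fixed, and $\theta$ and $t$ always range over $[\varepsilon,1-\varepsilon]$. The null hypothesis is $H_0:\bm\delta=0$. Let $\mathbf S_n$ be the sample covariance matrix with divisor $n$, and let $\bm\Delta(t)$ be the mean of the last $n-k_t$ observations minus the mean of the first $k_t$. For $\lambda>0$ put
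\[
V_\lambda(t)=\frac{k_t(n-k_t)}{n}\,\bm\Delta(t)^T(\mathbf S_n+\lambda\bI_p)^{-1}\bm\Delta(t).
\]
Write $N=n-1$ and $\gamma_n=p/N$. Let the columns of $\mathbf J\in\R^{n\times N}$ be an orthonormal basis of the complement of $(1,\ldots,1)^T$, and set
\[
\mathbf Y=(\bm X_1,\ldots,\bm X_n)\mathbf J,\qquad \bW=N^{-1}\mathbf Y^T\mathbf Y,\qquad f_\lambda(x)=\frac{x}{x+\lambda}.
\]
Let $x_1,\ldots,x_N$ be the eigenvalues of $\bW$, and let $\widehat\sigma_\lambda^2$ be the empirical variance, with divisor $N$, of the numbers $f_\lambda(x_i)$. The standardized process and the scan statistic are
\[
D_\lambda(t)=\frac{V_\lambda(t)-\tr f_\lambda(\bW)}{\sqrt{2N}\,\widehat\sigma_\lambda},\qquad T_\lambda=\sup_tD_\lambda(t).
\]
These are the statistics of \cite{lixu,zzf}, whose centering and scaling constants equal $p^{-1}\tr f_\lambda(\bW)$ and $2\widehat\sigma_\lambda^2/\gamma_n$. Under $H_0$, $D_\lambda$ converges to a centered Gaussian process $G_0$ with covariance
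\[
K_0(s,t)=K_0(t,s)=\frac{s(1-t)}{t(1-s)},\qquad s\le t.
\]
Let $F_{\rm sc}$ be the distribution function of $\sup_tG_0(t)$ and $c_\alpha$ its upper $\alpha$-quantile, $0<\alpha<1$. The \emph{ridge scan} rejects when $T_\lambda>c_\alpha$. For a grid $\Lambda=\{\lambda_1,\ldots,\lambda_L\}$ of distinct values and weights $w_\ell>0$, the maximum rule and the Cauchy rule reject for large values of
\[
T_{\max}=\max_\ell T_{\lambda_\ell},\qquad
C_n=\sum_{\ell=1}^Lw_\ell\tan[\pi\{F_{\rm sc}(T_{\lambda_\ell})-1/2\}].
\]

\subsection{Local alternatives and admissibility}

Let $(\tau_j,\bm e_j)$, $j\le p$, be the eigenpairs of $\bSigma_p$ and put $\bm\eta=\{k_\theta(n-k_\theta)/n\}^{1/2}\bm\delta$. A sequence of jumps at a fixed location $\theta$ has \emph{signal profile} $\nu$ if
\[
\nu_n=(2N)^{-1/2}\sum_{j=1}^pE(\bm e_j^T\bm\eta)^2\,\delta_{\tau_j}
\]
converges weakly to the finite measure $\nu$. Thus $\nu$ records how the signal energy is spread over the population eigenvalues. In a \emph{deterministic alternative}, $\bm\delta$ is nonrandom and may be dense or sparse. In a \emph{probability alternative},
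\[
\bm\delta=p^{-3/4}\bSigma_p^{1/2}\mathbf B_p\bm w,\qquad \bm w\sim N(0,\bI_p),\qquad \sup_p\|\mathbf B_p\|<\infty,
\]
where $\mathbf B_p$ is deterministic, $\|\cdot\|$ is the operator norm, $\bm w$ is independent of the noise, and power is averaged over $\bm w$. If $\|\bSigma_p^{-1}\|$ is bounded, this is the Gaussian case of the probability alternatives in \cite{lixu,zzf}. All alternatives below are assumed to have a profile.

A test is \emph{invariant} if it is unchanged by $\bm X_j\mapsto\bO\bm X_j+\bm a$ for all orthogonal $\bO$ and all $\bm a$, that is, if it is a function of $\bW$. A sequence of invariant tests $\psi_n$ \emph{dominates} $\varphi_n$ if
\[
\limsup_nE_{H_0}(\psi_n-\varphi_n)\le0,\qquad \liminf_nE(\psi_n-\varphi_n)\ge0\quad\text{under every probability alternative},
\]
and $\limsup_nE(\psi_n-\varphi_n)>0$ under at least one. If no such sequence exists, $\varphi_n$ is \emph{admissible}.

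\begin{remark}
The competitors need not be quadratic forms or scans, and they may use the eigenvalues of $\bSigma_p$. Invariance only prevents them from using its eigenvectors.
\end{remark}

\section{Asymptotic admissibility}

We impose no smoothness or edge regularity on the population spectrum.

\begin{assumption}[Gaussian proportional regime]\label{ass}
The vectors $\bm Z_j$ are independent $N(0,\bI_p)$ and $\gamma_n\to\gamma\in(0,\infty)$. The matrices $\bSigma_p$ are positive definite with bounded operator norm. Their spectral distributions $H_p$ converge weakly to a distribution $H$ with $H(\{0\})=0$.
\end{assumption}

Define
\[
\Psi(\omega)=\omega+\gamma\omega\int\frac{\tau}{\omega-\tau}\,H(d\tau),\qquad \omega\in\mathbb C\setminus\supp H.
\]
We use the following facts from Silverstein and Bai \cite{sb} and Silverstein and Choi \cite{sc}. The spectral distribution of $\bW$ converges almost surely to a compactly supported law $F\ne\delta_0$ with no atom in $(0,\infty)$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}F(dx)$ satisfies
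\begin{equation}\label{eq:mp}
\Psi\{-1/m(z)\}=z,\qquad z\in\mathbb C^+\cup(-\infty,0).
\end{equation}
A jump changes $\bW$ by a matrix of rank at most two, so it does not affect $F$. Let $\langle f,g\rangle$ denote covariance under $F$, and put
\[
\sigma_\lambda^2=\langle f_\lambda,f_\lambda\rangle,\qquad v_\lambda=\frac1{m(-\lambda)},\qquad
q_\lambda(\tau)=\frac{\lambda}{v_\lambda(v_\lambda+\tau)},\qquad a_\lambda(\nu)=\frac1{\sigma_\lambda}\int q_\lambda\,d\nu .
\]
Under both kinds of alternative, the ridge scan has limiting power $\beta\{\theta,a_\lambda(\nu)\}$, where
\[
\beta(\theta,a)=\Pbb\Big[\sup_t\{G_0(t)+aK_0(t,\theta)\}>c_\alpha\Big]
\]
is continuous and strictly increasing in $a$; see Lemmas~\ref{lem:limit} and \ref{lem:det}. (This drift is $(\lambda/v_\lambda)^2$ times the one displayed in \cite{zzf}. The factor arises because the jump also enters $\mathbf S_n$, and it does not affect their theorems.)

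By \eqref{eq:mp}, $-v_\lambda$ solves $\Psi(\omega)=-\lambda$. Our results are governed by the \emph{exterior roots}
\[
\calR_\lambda=\{\omega\in(0,\infty)\setminus\supp H:\ \Psi(\omega)=-\lambda\}.
\]
The first theorem identifies the signal to which a ridge value is tuned.

\begin{theorem}[The signal profile of a ridge value]\label{thm:profile}
Suppose Assumption~\ref{ass} holds and $\lambda>0$. There is a unique finite positive measure $\nu_\lambda$ on $(0,\infty)$ such that
\begin{equation}\label{eq:nu}
\int\frac{\nu_\lambda(d\tau)}{\tau-\omega}=\frac{\lambda}{v_\lambda}\left\{\frac{\omega+v_\lambda}{\Psi(\omega)+\lambda}-1\right\},\qquad\omega\in\mathbb C^+ .
\end{equation}
Outside $\supp H$ it consists of one atom at each point of $\calR_\lambda$. It satisfies
\begin{equation}\label{eq:cross}
\langle f_\kappa,f_\lambda\rangle=\int q_\kappa\,d\nu_\lambda\qquad\text{for all }\kappa>0 .
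\end{equation}
Let $L_n$ be the likelihood ratio of $\bW$ for a probability alternative with location $\theta$ and profile $\nu$. For $c\ge0$, the expansion
\[
\log L_n=c\sigma_\lambda D_\lambda(\theta)-c^2\sigma_\lambda^2/2+o_p(1)
\]
holds under $H_0$ if and only if $\nu=c\nu_\lambda$. The one-sided test based on $D_\lambda(\theta)$ is asymptotically most powerful among invariant tests if and only if $\nu$ is a multiple of $\nu_\lambda$.
\end{theorem}

The cross-ridge correlations of \cite{lixu,zzf} are $\rho_{\ell m}=\langle f_{\lambda_\ell},f_{\lambda_m}\rangle/(\sigma_{\lambda_\ell}\sigma_{\lambda_m})$. By \eqref{eq:cross}, each is the drift of one ridge statistic under the normalized profile of the other. Where $H$ has a positive density $h$, Stieltjes inversion gives
\begin{equation}\label{eq:dens}
\frac{d\nu_\lambda}{d\tau}=\frac{\gamma\lambda}{v_\lambda}\,\frac{\tau^2(\tau+v_\lambda)h(\tau)}{|\Psi(\tau+i0)+\lambda|^2}\qquad\text{almost everywhere}.
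\end{equation}
If $\calR_\lambda\ne\emptyset$, the statistic is partly tuned to an eigenvalue that the population does not have. The next theorem shows that this always permits a uniform improvement, and that nothing else does.

\begin{theorem}[Admissibility criterion]\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\lambda>0$.
\begin{enumerate}
\item[(i)] The ridge scan is admissible if and only if $\calR_\lambda=\emptyset$.
\item[(ii)] If $\calR_\lambda\neq\emptyset$, there are a constant $e_\lambda>1$ and an admissible test of asymptotic size $\alpha$ whose limiting power under every probability alternative is at least $\beta\{\theta,e_\lambda a_\lambda(\nu)\}$. No invariant test of asymptotic size $\alpha$ has this property with a larger constant.
\item[(iii)] Let $b=\min\supp H$ and define $\lambda_c\in(-\infty,\infty]$ by \eqref{eq:lc}. Every $\lambda<\lambda_c$ is inadmissible. If $\supp H$ is an interval, every $\lambda\ge\lambda_c$ is admissible.
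\end{enumerate}
\end{theorem}

Thus an inadmissible scan needs at least $e_\lambda$ times the signal energy to match its competitor, wherever the change occurs and however it is aligned with $\bSigma_p$. Neither the criterion nor $e_\lambda$ depends on $\alpha$ or $\varepsilon$. We next consider the two aggregation rules.

\begin{theorem}[Aggregation over a grid]\label{thm:grid}
Suppose Assumption~\ref{ass} holds. Fix a grid with $L\ge2$, positive weights and a critical value $c\in\R$.
\begin{enumerate}
\item[(i)] The test $1\{T_{\max}>c\}$ is admissible if and only if $\calR_{\lambda_\ell}=\emptyset$ for every $\ell$.
\item[(ii)] The test $1\{C_n>c\}$ is inadmissible.
\end{enumerate}
\end{theorem}

Part (ii) covers both the analytic and the joint-limit calibration of \cite{zzf}. Its cause is that the lower tail of a scan statistic is thinner than its upper tail, which makes the Cauchy acceptance region nonconvex for all weights and critical values.

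The dominating tests in Theorems~\ref{thm:main} and \ref{thm:grid} depend on $H$. We now give one that is computed from the data. Put $\widehat v_\kappa=N/\tr(\bW+\kappa\bI)^{-1}$, and define $\widehat q_\kappa$ by substituting $\widehat v_\kappa$ in $q_\kappa$. Let $\widehat b$ be the supremum of $\min\supp H'$ over all distributions $H'$ on $[0,\infty)$ satisfying
\begin{equation}\label{eq:fit}
\int_1^2\left|1-\frac{\kappa}{\widehat v_\kappa}-\gamma_n\int\frac{\tau}{\tau+\widehat v_\kappa}H'(d\tau)\right|d\kappa<n^{-1/4},
\end{equation}
with $\widehat b=0$ if there is no such $H'$ or the supremum is infinite. This combines the spectrum fitting of El Karoui \cite{elk} with one-sided inference in the sense of Donoho \cite{donoho}. Let $\lambda_1$ be the ridge value to be improved, and let $\widehat{\bm\rho}$ be the empirical correlation matrix of the vectors $(f_{\lambda_\ell}(x_i))_{\ell\le L}$, $i\le N$. Let $\widehat{\bm c}$ solve the convex program
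\begin{equation}\label{eq:qp}
\min_{\bm c\in\R^L}\bm c^T\widehat{\bm\rho}\,\bm c\qquad\text{subject to}\qquad
\sum_{\ell=1}^Lc_\ell\frac{\widehat q_{\lambda_\ell}(\tau)}{\widehat\sigma_{\lambda_\ell}}\ge\frac{\widehat q_{\lambda_1}(\tau)}{\widehat\sigma_{\lambda_1}}\quad\text{for all }\tau\ge\widehat b,
\end{equation}
and set
\[
\widehat e=(\widehat{\bm c}^T\widehat{\bm\rho}\,\widehat{\bm c})^{-1/2},\qquad T_{\rm lin}=\widehat e\,\sup_t\sum_{\ell=1}^L\widehat c_\ell D_{\lambda_\ell}(t).
\]
The coefficients may be negative, and the processes are combined before the supremum is taken.

\begin{theorem}[Data-driven domination]\label{thm:data}
Suppose Assumption~\ref{ass} holds and the smallest eigenvalue of $\bSigma_p$ converges to $b=\min\supp H$. Then $\widehat e$ converges in probability to a constant $e_\Lambda\ge1$, and the test $1\{T_{\rm lin}>c_\alpha\}$ has asymptotic size $\alpha$. Under every deterministic or probability alternative, its limiting power is at least
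\[
\beta\{\theta,e_\Lambda a_{\lambda_1}(\nu)\}.
\]
If $\lambda_1\ge\lambda_c$, then $e_\Lambda=1$. If $\lambda_1<\lambda_c$, then every open interval in $(0,\infty)$ contains a finite set $\Lambda_0$ such that $e_\Lambda>1$ whenever $\Lambda\supset\Lambda_0$.
\end{theorem}

The test keeps the pivotal critical value $c_\alpha$, and no choice of grid makes it asymptotically worse than the ridge scan. The set $\Lambda_0$ may depend on $H$, but $\widehat e$ estimates the gain achieved on the grid in use.

\section{Examples}

We first apply the criterion to the covariance designs of Zhao, Zhou and Feng \cite{zzf}, each scaled to have trace $p$. Their compound-symmetry design has unbounded norm and is not covered.

\emph{Identity.} Here $H=\delta_1$ and $\lambda_c=\infty$. The equation $\Psi(\omega)=-\lambda$ is quadratic, with roots $-v_\lambda$ and $\lambda/v_\lambda\in(0,1)$. The whole of $\nu_\lambda$ is an atom at the second root. The proof of Theorem~\ref{thm:main} gives
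\begin{equation}\label{eq:id}
e_\lambda=\{1-\gamma(1+v_\lambda)^{-2}\}^{-1/2}.
\end{equation}
For $\gamma=2$ and $\lambda/\gamma=0.1$ or $0.2$, as in the power study of \cite{zzf}, this is about $1.25$ or $1.18$. For $\gamma=1$ it diverges as $\lambda\downarrow0$.

\emph{Toeplitz and exponential decay.} For entries $a^{|i-j|}$, $0<a<1$, Szeg\H o's theorem shows that $H$ is the law of $(1-a^2)/(1-2a\cos\phi+a^2)$ with $\phi$ uniform. This function has a quadratic minimum, so the integral in \eqref{eq:lc} diverges. For $a=0.3$, $\gamma=2$ and $\lambda=0.2$, the exterior root is near $0.14$, while the spectrum starts at $7/13$. For eigenvalues proportional to $\exp(-3j/p)$, $H$ has density $1/(3\tau)$ on an interval bounded away from zero, and the integral again diverges. In these designs every ridge value is inadmissible.

\emph{Polynomial decay.} Here $H$ is the law of $3U^2$ with $U$ uniform on $(0,1)$. Its support is $[0,3]$, so $\lambda_c=0$. Every ridge value is admissible, and so is the maximum over any grid.

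\emph{A threshold inside the grid.} Let $H$ be the Mar\v cenko--Pastur law with ratio $y\in(0,1)$, and let the eigenvalues of $\bSigma_p$ lie in its support. Then $\tau H(d\tau)$ is a semicircle law, and
\[
\lambda_c=(1-\sqrt y)^2(\gamma/\sqrt y-1).
\]
For $y=1/4$ and $\gamma=2$ we obtain $\lambda_c/\gamma=0.375$. On the grid $\lambda/\gamma\in\{0.05,0.10,\ldots,0.50\}$ of \cite{zzf}, the seven smallest values are inadmissible and the three largest are admissible. On the support, $|\Psi(\tau+i0)+\lambda|^2$ is the cubic
\[
P(\tau)=(\tau+\lambda)^2+\gamma y^{-1}\tau(\tau+\lambda)(\tau-1-y)+\gamma^2y^{-1}\tau^2,
\]
which is positive when $\lambda>\lambda_c$. By \eqref{eq:dens}, the ridge statistic is then the asymptotic invariant log-likelihood ratio for Gaussian jumps with covariance proportional to $\bSigma_p^2(\bSigma_p+v_\lambda\bI_p)P(\bSigma_p)^{-1}$.

\section{Discussion}

Small ridge values are avoided in \cite{zzf} because of finite-sample size distortion. Theorem~\ref{thm:main} gives a second reason, which persists in the limit, and says exactly how small is too small. For a connected spectrum, a ridge scan above the threshold cannot be uniformly improved by any invariant test. Below it, the scan can be improved against all local alternatives at once, and its presence on a grid makes the maximum rule inadmissible too.

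The results are asymptotic and concern Gaussian data with one change. They do not imply that the uniform gain is always large, and we have not studied the finite-sample behavior of \eqref{eq:qp}, which is ill-conditioned on a fine grid. Two questions remain open. One is whether the criterion also governs multiple-change scans. The other is how much power can be gained uniformly over the Cauchy rule.

\appendix
\section{Proofs}

By invariance we take $\bSigma_p=\diag(\tau_1,\ldots,\tau_p)$. Let $\bu_t$ be the unit vector along $\mathbf J^T(1\{j>k_t\})_{j\le n}$. Then
\[
\mathbf Y=\bSigma_p^{1/2}\bZ+\bm\eta\bu_\theta^T,\qquad \bu_s^T\bu_t=K_0(k_s/n,k_t/n)^{1/2},\qquad \|\bu_s-\bu_t\|^2\le C|k_s-k_t|/n,
\]
where $\bZ$ is a $p\times N$ standard Gaussian matrix. For symmetric $N\times N$ matrices put
\[
G_n(\bM,t)=\sqrt{N/2}\,(\bu_t^T\bM\bu_t-N^{-1}\tr\bM),\qquad
\langle\bM,\bM'\rangle_N=\frac{\tr\bM\bM'}N-\frac{\tr\bM\,\tr\bM'}{N^2},
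\]
and write $G_n(f,t)=G_n\{f(\bW),t\}$. The statistic $V_\lambda(t)=N\bu_t^T\bW(N\bW/n+\lambda\bI)^{-1}\bu_t$ differs from $N\bu_t^Tf_\lambda(\bW)\bu_t$ by at most one. Hence
\begin{equation}\label{eq:DG}
\sup_t|\widehat\sigma_\lambda D_\lambda(t)-G_n(f_\lambda,t)|\le(2N)^{-1/2},\qquad\widehat\sigma_\lambda\to\sigma_\lambda .
\end{equation}
Since $\bZ$ is right-orthogonally invariant, we may realize it as $\widetilde\bZ\bO^T$. Here $\bO$ is Haar distributed and independent of $\widetilde\bZ$, the matrix $\widetilde\bZ^T\bSigma_p\widetilde\bZ$ is diagonal, and the law of $\widetilde\bZ$ is invariant under sign changes of its columns. Under $H_0$, $\bW=\bO\diag(x_i)\bO^T$.

Let $\calH$ be $L^2(F)$ modulo constants, with inner product $\langle\cdot,\cdot\rangle$. The $f_\kappa$ are linearly independent in $\calH$ because $F$ has infinite support. They span a dense subspace by uniqueness of Stieltjes transforms. Direct calculation gives
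\begin{equation}\label{eq:I}
\im\Psi(\omega)=\{1-I(\omega)\}\im\omega,\qquad I(\omega)=\gamma\int\frac{\tau^2}{|\tau-\omega|^2}H(d\tau).
\end{equation}
The function $I:\mathbb C\to[0,\infty]$ is lower semicontinuous by Fatou's lemma, and $I\{-1/m(z)\}<1$ on $\mathbb C^+$ by \eqref{eq:mp}. For $\tau\ge0$ define
\begin{equation}\label{eq:mtau}
m_\tau(z)=\frac{m(z)}{1+\tau m(z)},\qquad\text{so that}\qquad \im m_\tau=\frac{\im m}{|1+\tau m|^2}.
\end{equation}
This function maps $\mathbb C^+$ to itself and behaves like $-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure $\mu_\tau$, a version of the overlap measure of Ledoit and P\'ech\'e \cite{lp}. For a finite compactly supported measure $\Pi$ on $[0,\infty)$, put $\mu_\Pi=\int\mu_\tau\Pi(d\tau)$. If $\mu_\Pi=rF$, then $\int r\,dF=\Pi(\R)$, and evaluating the Stieltjes transforms at $-\kappa$ gives
\begin{equation}\label{eq:drift}
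\langle f_\kappa,r\rangle=\kappa\int\Big(\frac1{v_\kappa}-\frac1{v_\kappa+\tau}\Big)\Pi(d\tau)=\int q_\kappa(\tau)\,\tau\,\Pi(d\tau).
\end{equation}

Lemmas~\ref{lem:haar}--\ref{lem:limit} reduce the problem to a Gaussian shift experiment whose shifts form a cone. Lemmas~\ref{lem:rank}--\ref{lem:cone} decide whether $f_\lambda$ lies in that cone.

\begin{lemma}[Rotated quadratic forms]\label{lem:haar}
Let $\bM_1,\ldots,\bM_k$ be symmetric and independent of $\bO$, with $\|\bM_a\|=O_p(1)$ and $\langle\bM_a,\bM_b\rangle_N\to\Gamma_{ab}$ in probability for constants $\Gamma_{ab}$. Then the processes $G_n(\bO\bM_a\bO^T,\cdot)$ converge jointly in distribution, in the uniform norm, to continuous centered Gaussian processes with covariance $\Gamma_{ab}K_0(s,t)$. If $\|\bM_a\|$ is bounded by a constant, every exponential moment of $G_n(\bO\bM_a\bO^T,t)$ is bounded in $n$.
\end{lemma}

\begin{proof}
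By conditioning and passing to subsequences, we may take the $\bM_a$ deterministic and bounded. We may also take them traceless. Finitely many $\bu_t$ lie in a space of fixed dimension $d$. The image under $\bO^T$ of an orthonormal basis of that space has the law of $\bm\Xi(\bm\Xi^T\bm\Xi)^{-1/2}$, where $\bm\Xi$ is $N\times d$ standard Gaussian and $\bm\Xi^T\bm\Xi/N\to\bI_d$. Up to $o_p(1)$, the variables are thus $(2N)^{-1/2}\bm\xi_t^T\bM_a\bm\xi_t$, where the $\bm\xi_t$ are standard Gaussian vectors with cross-covariance $(\bu_s^T\bu_t)\bI$. These centered quadratic forms have eigenvalues $O(N^{-1/2})$ and covariances $\langle\bM_a,\bM_b\rangle_N(\bu_s^T\bu_t)^2$. Lyapunov's theorem gives finite-dimensional convergence.

An increment equals $\sqrt{N/2}\,\bm a^T\bO\bM_a\bO^T\bm b$, where $\bm a=\bu_t-\bu_s$ is orthogonal to $\bm b=\bu_t+\bu_s$. Given $\bO^T\bm b$, the vector $\bO^T\bm a$ is uniform on a sphere in the orthogonal hyperplane. The fourth moment of the increment is therefore at most $C\|\bm a\|^4\le C(k_t-k_s)^2/n^2$, and Kolmogorov's criterion gives tightness. The last assertion is L\'evy's concentration inequality for the $2\|\bM_a\|$-Lipschitz function $\bu\mapsto\bu^T\bM_a\bu$ on the unit sphere.
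\end{proof}

\begin{lemma}[Resolvent entries]\label{lem:res}
Under $H_0$, fix $z\in\mathbb C^+\cup(-\infty,0)$ and put $\bQ=N^{-1}\bZ(\bW-z\bI)^{-1}\bZ^T$. Uniformly in $j\ne l$,
\[
E|Q_{jj}-m_{\tau_j}(z)|^2\to0,\qquad
NE|Q_{jl}|^2-\frac{\int|x-z|^{-2}F(dx)}{|1+\tau_jm(z)|^2\,|1+\tau_lm(z)|^2}\to0 .
\]
The law of $\bQ$ is invariant under $Q_{jl}\mapsto s_js_lQ_{jl}$ for any signs $s_j$.
\end{lemma}

\begin{proof}
Write $\bW=N^{-1}\sum_j\tau_j\bm\zeta_j\bm\zeta_j^T$, where $\bm\zeta_j^T$ are the rows of $\bZ$. Changing their signs proves the last assertion. Let $\bR$, $\bR_j$ and $\bR_{jl}$ be the resolvents with no term, term $j$, and terms $j,l$ removed. Put $y_j=N^{-1}\bm\zeta_j^T\bR_j\bm\zeta_j$ and $y_{jl}=N^{-1}\bm\zeta_l^T\bR_{jl}\bm\zeta_l$. The Sherman--Morrison formula gives
\[
Q_{jj}=\frac{y_j}{1+\tau_jy_j},\qquad Q_{jl}=\frac{N^{-1}\bm\zeta_j^T\bR_{jl}\bm\zeta_l}{(1+\tau_jy_j)(1+\tau_ly_{jl})}.
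\]
For $z\in\mathbb C^+$ we have $\im(zy_j)\ge0$, so $|1+\tau_jy_j|\ge\im z/|z|$. For $z<0$ the lower bound is one. The same bounds hold with $y_{jl}$ or $m(z)$ in place of $y_j$. The Gaussian variance formula and interlacing give
\begin{equation}\label{eq:y}
E|y_j-N^{-1}\tr\bR|^2+E|y_{jl}-N^{-1}\tr\bR|^2=O(N^{-1}),
\end{equation}
locally uniformly in $z$, and $N^{-1}\tr\bR\to m(z)$ boundedly. Finally, $N^{-1}|\bm\zeta_j^T\bR_{jl}\bm\zeta_l|^2$ is bounded in $L^2$, and its mean $N^{-1}E\tr\bR_{jl}\overline{\bR}_{jl}$ tends to $\int|x-z|^{-2}dF$. Both limits follow.
\end{proof}

The next lemma is a weak form of quantum ergodicity. Ding, Li and Yang \cite{dly} and Lin and Pan \cite{linpan} prove much sharper statements under regularity conditions on the spectrum, which we do not assume.

\begin{lemma}[Diagonal overlaps]\label{lem:qe}
Let $\bC$ be deterministic and positive semidefinite, with $\|\bC\|\le c$ and $N^{-1}\sum_jC_{jj}\delta_{\tau_j}\to\Pi$ weakly. Put $\bA=N^{-1}\widetilde\bZ^T\bC\widetilde\bZ$. Then $\mu_\Pi=rF$ for a bounded function $r$. Under $H_0$, for every bounded continuous $f$,
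\[
\limsup_nE\,N^{-1}\sum_{i}\{A_{ii}-f(x_i)\}^2\le\int(r-f)^2dF .
\]
\end{lemma}

\begin{proof}
The measure $E\,N^{-1}\sum_iA_{ii}\delta_{x_i}$ has mass $N^{-1}\tr\bC$ and Stieltjes transform $N^{-1}\sum_jC_{jj}EQ_{jj}$. By Lemma~\ref{lem:res} it converges weakly to $\mu_\Pi$. We have $0\le A_{ii}\le c\|\bZ\|^2/N$, and $E(\|\bZ\|^2/N-c')_+\to0$ for a constant $c'$. Hence $\mu_\Pi\le cc'F$. After expanding the square, it remains to prove
\begin{equation}\label{eq:qe}
\limsup_nE\,N^{-1}\sum_iA_{ii}^2\le\int r^2dF .
\end{equation}
For $z=s+iy\in\mathbb C^+$ put
\[
\mathcal T_n(z)=N^{-1}\tr(\bC\bQ\bC\overline\bQ)=\frac1N\sum_{i,k}\frac{A_{ik}^2}{(x_i-z)(x_k-\bar z)} .
\]
Integration by residues gives
\begin{equation}\label{eq:avg}
\frac y\pi\int_\R\mathcal T_n(s+iy)\,ds=\frac1N\sum_{i,k}\frac{4y^2A_{ik}^2}{(x_i-x_k)^2+4y^2}\ge\frac1N\sum_iA_{ii}^2 .
\end{equation}
By the sign invariance of $\bQ$,
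\[
E\mathcal T_n(z)=\frac1N\sum_{j,l}C_{jl}^2EQ_{ll}\overline Q_{jj}+\frac1N\sum_{j\ne l}C_{jj}C_{ll}E|Q_{jl}|^2+\frac1N\sum_{j\ne l}C_{jl}^2E|Q_{jl}|^2 .
\]
Since $\sum_lC_{jl}^2\le c^2$, the first term is at most $c^2N^{-1}\sum_jE|Q_{jj}|^2$ and the third is $O(N^{-1})$. By Lemma~\ref{lem:res} and \eqref{eq:mtau}, the second tends to
\[
\int\frac{dF}{|x-z|^2}\left(\int\frac{d\Pi}{|1+\tau m|^2}\right)^2=\frac{\big(\int r\,|x-z|^{-2}dF\big)^2}{\int|x-z|^{-2}dF}\le\int\frac{r^2\,dF}{|x-z|^2}.
\]
The norms of $\bA$ and $\bW$ have bounded moments, so $E|\mathcal T_n(s+iy)|\le C_y/(1+s^2)$. The reverse Fatou lemma and \eqref{eq:avg} now bound the left side of \eqref{eq:qe} by
\[
\int r^2dF+c^2\gamma\,\frac y\pi\iint|m_\tau(s+iy)|^2\,ds\,H(d\tau).
\]
We show that the last term vanishes as $y\downarrow0$. Jensen's inequality gives $(y/\pi)\int|m_\tau(s+iy)|^2ds\le1$, so the range $\tau<\tau_0$ contributes at most $c^2\gamma H([0,\tau_0))$. For the other range,
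\[
\gamma\int_{\tau\ge\tau_0}|m_\tau(z)|^2H(d\tau)\le\tau_0^{-2}I\{-1/m(z)\}\le\tau_0^{-2}.
\]
This integral is also $O(s^{-2})$ for large $|s|$, uniformly in $y$, because $F$ and $H$ have compact support. That range therefore contributes $O(y)$. Let $y\downarrow0$ and then $\tau_0\downarrow0$.
\end{proof}

For a probability alternative, $\bSigma_p^{-1/2}\bm\eta\sim N(0,\epsilon\bC)$ with $\epsilon=\sqrt{2/N}$ and $\|\bC\|$ bounded. Then $\nu_n=\tau\Pi_n$, where $\Pi_n=N^{-1}\sum_jC_{jj}\delta_{\tau_j}\le\|\bC\|\gamma_nH_p$. Since $H(\{0\})=0$, it follows that $\Pi_n\to\Pi=\tau^{-1}\nu$, a measure carried by $\supp H$. We call the function $r$ of Lemma~\ref{lem:qe} the \emph{score} of the alternative. The scores form a convex cone $\calC_0\subset\calH$, which does not depend on $\theta$. Let $\calC$ be its closure.

\begin{lemma}[Invariant likelihood ratio]\label{lem:lr}
Consider a probability alternative with location $\theta$ and score $r$. For bounded continuous $f$, put $L_n^f=\exp\{G_n(f,\theta)-\|f\|^2/2\}$, with the norm of $\calH$. Then
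\[
\limsup_nE_{H_0}(L_n-L_n^f)^2\le e^{\|r\|^2}-2e^{\langle r,f\rangle}+e^{\|f\|^2}.
\]
\end{lemma}

\begin{proof}
We work under $H_0$, along a subsequence on which $N^{-1}\tr\bC^2\to s^2$. Let $c_j$ be the eigenvalues of $\bC$, and let $\xi_j$ be the coordinates of $\bZ\bu_\theta$ in its eigenbasis. The likelihood ratio of $\mathbf Y$ is
\[
\ell_n=\prod_j(1+\epsilon c_j)^{-1/2}\exp\Big\{\frac{\epsilon c_j\xi_j^2}{2(1+\epsilon c_j)}\Big\},
\]
and $L_n=E(\ell_n\mid\bW)$. For large $n$,
\[
E\ell_n^4=\prod_j(1+\epsilon c_j)^{-3/2}(1-3\epsilon c_j)^{-1/2}=\exp\{O(p\epsilon^2)\}=O(1).
\]
Gaussian moment formulas give $\tr\bA=\tr\bC+O_p(1)$ and $\langle\bA,\bA\rangle_N\to s^2$ in probability. A Taylor expansion then yields
\[
\log\ell_n=\frac\epsilon2\sum_jc_j(\xi_j^2-1)-\frac{\epsilon^2}4\tr\bC^2+o_p(1)=G_n(\bO\bA\bO^T,\theta)-\frac{s^2}2+o_p(1).
\]
Given $\bm x=(x_i)$, draw a conditionally independent copy of $\widetilde\bZ$, independently of $\bO$. Use it to define $\bA'$ and $\ell_n'$, with the same $\bO$. Averaging over the column signs of the copy gives
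\[
E\Big(N^{-1}\sum_{i\ne k}A_{ik}A'_{ik}\Big)^2=2N^{-2}E\sum_{i\ne k}A_{ik}^2A_{ik}'^2\le2N^{-1}E\|\bA\|^2\|\bA'\|^2\to0 .
\]
For the diagonal terms, apply Lemma~\ref{lem:qe} with continuous approximations of $r$. We obtain, in probability,
\[
\langle\bA,\bA'\rangle_N\to\|r\|^2,\qquad\langle\bA,\diag f(x_i)\rangle_N\to\langle r,f\rangle .
\]
The variables $\ell_n$, $\ell_n'$ and $L_n^f$ are bounded in $L^4$. Lemma~\ref{lem:haar} therefore gives
\[
E\ell_n\ell_n'\to e^{\|r\|^2},\qquad E\ell_nL_n^f\to e^{\langle r,f\rangle},\qquad E(L_n^f)^2\to e^{\|f\|^2}.
\]
Since $\bW$ is a function of $(\bm x,\bO)$, Jensen's inequality completes the proof:
\[
E(L_n-L_n^f)^2\le E\{E(\ell_n\mid\bm x,\bO)-L_n^f\}^2=E\ell_n\ell_n'-2E\ell_nL_n^f+E(L_n^f)^2 .\qedhere
\]
\end{proof}

Under $\Pbb_0$, let $G(f,t)$, $f\in\calH$, be a centered Gaussian field, continuous in $t$, with covariance $\langle f,g\rangle K_0(s,t)$. Let $\Pbb_{\theta,r}$ have density $\exp\{G(r,\theta)-\|r\|^2/2\}$. Under $\Pbb_{\theta,r}$ the field is shifted by $\langle f,r\rangle K_0(t,\theta)$. We say that $\psi_n$ has \emph{limit test} $\psi=\psi(G)$ if its size tends to $E_0\psi$ and its power tends to $E_{\theta,r}\psi$ under every probability alternative. The next lemma is Le Cam's argument; see van der Vaart \cite[Chapter~15]{vdv}, and Onatski, Moreira and Hallin \cite{omh} for its use with invariant tests of sphericity.

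\begin{lemma}[Passage to the limit experiment]\label{lem:limit}
Every sequence of invariant tests has a subsequence with a limit test, and every test $\psi(G)$ is the limit test of some sequence. The limit tests of the ridge scan, the maximum rule and the Cauchy rule are obtained by replacing $D_\lambda(t)$ with $G(f_\lambda,t)/\sigma_\lambda$.
\end{lemma}

\begin{proof}
Take bounded continuous functions $g_k$, $k\ge1$, dense in $\calH$. By Lemma~\ref{lem:haar}, $\mathbf G_n=(G_n(g_k,\cdot))_k$ converges under $H_0$ to $\mathbf G=(G(g_k,\cdot))_k$ in a countable product of Skorokhod spaces. The element $\mathbf G$ determines $G$ almost surely. Suppose $(\psi_n,\mathbf G_n)\xrightarrow{d}(\psi_\infty,\mathbf G)$ under $H_0$. Then
\[
E_{H_0}\psi_nL_n^{g_k}\to E_0\psi_\infty\exp\{G(g_k,\theta)-\|g_k\|^2/2\}
\]
by uniform integrability. Letting $g_k$ approach $r$ in Lemma~\ref{lem:lr} shows that $\psi_n$ has limit test $E_0(\psi_\infty\mid\mathbf G)$.

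The first assertion now follows from Prohorov's theorem. For the second, choose continuous tests $\psi^{(j)}$ with $\psi^{(j)}(\mathbf G)\to\psi$ in probability, and put $\psi_n=\psi^{(j_n)}(\mathbf G_n)$ with $j_n\to\infty$ slowly enough. The third follows from \eqref{eq:DG} and the continuous mapping theorem, once the limiting vector of scans is known to have a density.

To see that it does, note that $K_0=\exp(-|y-y'|)$ in the variable $y=\log\{t/(1-t)\}\in[-y_0,y_0]$. Let $\varpi$ be the probability measure proportional to Lebesgue measure on $[-y_0,y_0]$ plus a unit mass at each endpoint. Then
\[
\int K_0(s,t)\,\varpi(ds)=s_0^2:=(1+y_0)^{-1}<1\qquad\text{for every }t.
\]
Put $\bar G_\ell=\int G(f_{\lambda_\ell},t)\varpi(dt)/\sigma_{\lambda_\ell}$. All the processes $G(f_{\lambda_m},\cdot)/\sigma_{\lambda_m}-\bar G_m$ are uncorrelated with all the $\bar G_\ell$. The limiting vector of scans is therefore
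\begin{equation}\label{eq:split}
\bm T=\bar{\bm G}+\bm U,\qquad\bar{\bm G}\sim N(s_0^2\bm a,s_0^2\bm\rho),\qquad a_\ell=\langle f_{\lambda_\ell},r\rangle/\sigma_{\lambda_\ell},
\end{equation}
where $\bm U\ge0$ is independent of $\bar{\bm G}$. The matrix $\bm\rho=(\rho_{\ell m})$ is nonsingular, so $\bm T$ has an everywhere positive density. The same decomposition and $\min K_0>0$ show that $\beta(\theta,\cdot)$ is continuous and strictly increasing.
\end{proof}

Consequently, a sequence with a limit test is admissible exactly when that test is admissible for $\Pbb_0$ against $\{\Pbb_{\theta,r}:r\in\calC_0\}$. Power is continuous in $r\in\calH$, so weak inequalities between power functions extend from $\calC_0$ to $\calC$.

The next lemma is the main step. It uses the classical resolvent formula for rank-one perturbations; see Simon \cite[Chapter~11]{simon}.

\begin{lemma}[Rank-one representation]\label{lem:rank}
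For each $\lambda>0$ there is a finite positive measure $\Pi_\lambda$ on a bounded subset of $(0,\infty)$ such that $\mu_{\Pi_\lambda}=f_\lambda F$ and $\nu_\lambda=\tau\Pi_\lambda$ satisfies \eqref{eq:nu}. Outside $\supp H$ it consists of one atom at each point of $\calR_\lambda$. It is carried by the open set $\mathcal U=\{s>0:I(s)>1\}$.
\end{lemma}

\begin{proof}
Put
\[
M(\omega)=\frac{\Psi(\omega)+\lambda}{\omega}=1+\int\frac{H_\lambda(d\tau)}{\omega-\tau},\qquad H_\lambda=\lambda\delta_0+\gamma\tau H .
\]
On $L^2(H_\lambda)$, consider the bounded self-adjoint operator $g\mapsto\tau g-\int g\,dH_\lambda$. Let $\varsigma$ be its spectral measure at the constant function one. The Sherman--Morrison formula gives
\[
\frac1{M(\omega)}=1+\int\frac{\varsigma(d\tau)}{\tau-\omega}.
\]
On $\R\setminus(\{0\}\cup\supp H)$, $M$ is real analytic with $M'<0$. There $\varsigma$ consists of one atom at each zero of $M$. The only negative zero is $-v_\lambda$, and the positive zeros form $\calR_\lambda$.

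As $\omega\uparrow0$ we have $\omega M(\omega)\to\lambda$, and hence $1/M(\omega)\to0$. Thus $\varsigma(\{0\})=0$, and monotone convergence on $(0,\infty)$ gives $\int\tau^{-1}d\varsigma=-1$. It follows that
\[
\frac1{\omega M(\omega)}=\int\frac{\varsigma(d\tau)}{\tau(\tau-\omega)}.
\]
Letting $\omega\uparrow0$ again gives $\int\tau^{-2}d\varsigma=1/\lambda$. So $\varrho=\lambda\tau^{-2}\varsigma$ is a probability measure with mean $-\lambda$, and
\begin{equation}\label{eq:rho}
\frac{\lambda}{\Psi(\omega)+\lambda}=\int\frac{\tau\,\varrho(d\tau)}{\tau-\omega}=1+\omega\int\frac{\varrho(d\tau)}{\tau-\omega}.
\end{equation}
Define $\Pi_\lambda=(1+\tau/v_\lambda)\varrho$. The factor removes the negative atom, so $\Pi_\lambda$ is a positive measure on $(0,\infty)$. Writing $\tau+v_\lambda=(\tau-\omega)+(\omega+v_\lambda)$ and using \eqref{eq:rho}, we obtain \eqref{eq:nu} and
\[
\int\frac{\Pi_\lambda(d\tau)}{\tau-\omega}=-\frac1\omega+\frac{\lambda(v_\lambda^{-1}+\omega^{-1})}{\Psi(\omega)+\lambda}.
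\]
At $\omega=-1/m(z)$, by \eqref{eq:mp}, this reads
\[
\int m_\tau(z)\,\Pi_\lambda(d\tau)=m(z)-\lambda\frac{m(z)-m(-\lambda)}{z+\lambda}=\int\frac{f_\lambda(x)}{x-z}F(dx).
\]
Hence $\mu_{\Pi_\lambda}=f_\lambda F$.

Finally, let $s>0$ satisfy $I(s)\le1$. By \eqref{eq:I}, $\im\Psi(s+iy)\ge0$ for all $y>0$. Taking imaginary parts in \eqref{eq:rho} gives $\int\tau\{(\tau-s)^2+y^2\}^{-1}d\varrho\le0$. The negative atom contributes a bounded amount, so $\varrho([s-y,s+y])=O(y^2)$ as $y\downarrow0$. A finite measure gives no mass to the set where its symmetric derivative is zero. Thus $\Pi_\lambda$ is carried by $\mathcal U$.
\end{proof}

For a finite combination $g=\sum_kc_kf_{\kappa_k}$, write $q_g=\sum_kc_kq_{\kappa_k}$.

\begin{lemma}[Separation]\label{lem:sep}
Let $B\subset[0,\infty)$ be closed with $\nu_\lambda(B^c)>0$, and let $\mathcal K\subset(0,\infty)$ be an open interval. There is a finite combination $g$ of the $f_\kappa$, $\kappa\in\mathcal K\cup\{\lambda\}$, with $q_g>0$ on $B$ and $\langle g,f_\lambda\rangle<0$.
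\end{lemma}

\begin{proof}
The ratios $q_\kappa/q_\lambda$ span the constants and the functions $(\tau+v_\kappa)^{-1}$, $\kappa\in\mathcal K\setminus\{\lambda\}$. The map $\kappa\mapsto v_\kappa$ is continuous and strictly increasing. A signed measure on $[0,\infty]$ that annihilates these functions therefore vanishes, by uniqueness of Stieltjes transforms. Hence the span is dense in $C[0,\infty]$. Choose $\chi\in C[0,\infty]$ with $\chi=1$ on $B$ and $\int\chi q_\lambda d\nu_\lambda<0$, and take $q_g/q_\lambda$ uniformly close to $\chi$. By \eqref{eq:drift} and Lemma~\ref{lem:rank}, $\langle g,f_\lambda\rangle=\int q_g\,d\nu_\lambda<0$.
\end{proof}

\begin{lemma}[Cone membership]\label{lem:cone}
We have $f_\lambda\in\calC$ if and only if $\calR_\lambda=\emptyset$.
\end{lemma}

\begin{proof}
If $\calR_\lambda\ne\emptyset$, apply Lemma~\ref{lem:sep} with $B=\supp H$. By \eqref{eq:drift}, $\langle g,r\rangle\ge0$ on $\calC$, while $\langle g,f_\lambda\rangle<0$.

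If $\calR_\lambda=\emptyset$, then $\Pi_\lambda$ is carried by $\mathcal U\cap\supp H$. Let $\Pi$ be its restriction to a compact subset $B_0$ of this set, and let $B_1\subset\mathcal U$ be a compact neighborhood of $B_0$. The closed set $\{\omega\in\mathbb C:I(\omega)\le1\}$ is at distance $d>0$ from $B_1$ and contains $\omega=-1/m(z)$ for all $z\in\mathbb C^+$. Hence
\[
|1+\tau m(z)|=\frac{|\omega-\tau|}{|\omega|}\ge\frac d{d+\tau},\qquad\tau\in B_1,\quad z\in\mathbb C^+ .
\]
By \eqref{eq:mtau} and Stieltjes inversion, $\mu_\tau\le CF$ uniformly on $B_1$.

Since $B_0\subset\supp H$, there are continuous $h_k\ge0$, vanishing outside $B_1$, with $\gamma h_kH\to\Pi$ weakly. The alternatives with $\bC=h_k(\bSigma_p)$ have uniformly bounded scores $r_k$, and the Stieltjes transforms of $r_kF$ converge to that of $\mu_\Pi$. Thus $r_k\to d\mu_\Pi/dF$ weakly in $L^2(F)$. A closed convex set is weakly closed, so $d\mu_\Pi/dF\in\calC$. Now let $B_0$ increase to $\mathcal U\cap\supp H$. These densities increase to the bounded function $f_\lambda$, and therefore $f_\lambda\in\calC$.
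\end{proof}

The following half-space argument is due to Stein \cite{stein}.

\begin{lemma}[Unions of half-spaces]\label{lem:stein}
Let $\varphi=1\{\max_{\ell\le L}\sup_tG(g_\ell,t)>c\}$ with $g_\ell\in\calH$. If $E_0\psi\le E_0\varphi$ and $E_{t,kg_\ell}\psi\ge E_{t,kg_\ell}\varphi$ for all $t$, $\ell$ and $k>0$, then $\psi=\varphi$ almost surely.
\end{lemma}

\begin{proof}
Put $\xi=G(g_\ell,t)-c$. By assumption $E_0(\psi-\varphi)e^{k\xi}\ge0$. Since $\varphi=1$ on $\{\xi>0\}$, this gives $E_0(1-\psi)e^{k\xi}1\{\xi>0\}\le1$. Letting $k\to\infty$ shows that $\psi=1$ almost surely on $\{\xi>0\}$. A union over $\ell$ and rational $t$ gives $\psi\ge\varphi$, and the size condition forces equality.
\end{proof}

\begin{lemma}[Deterministic jumps]\label{lem:det}
Under a deterministic alternative, let $G_n^0$ be the process computed from the same noise with $\bm\delta=0$. Uniformly in $t$,
\[
G_n(f_\lambda,t)=G_n^0(f_\lambda,t)+K_0(t,\theta)\int q_\lambda\,d\nu+o_p(1).
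\]
\end{lemma}

\begin{proof}
Write $\bW=\bW_0+\mathbf D$, where $\bW_0=N^{-1}\bZ^T\bSigma_p\bZ$ and
\[
\mathbf D=\bm\xi\bu_\theta^T+\bu_\theta\bm\xi^T+N^{-1}\|\bm\eta\|^2\bu_\theta\bu_\theta^T,\qquad\bm\xi=N^{-1}\bZ^T\bSigma_p^{1/2}\bm\eta .
\]
Since $\|\bm\eta\|^2=O(N^{1/2})$, both $\|\bm\xi\|$ and $\|\mathbf D\|$ are $O_p(N^{-1/4})$. Put $\bR=(\bW_0+\lambda\bI)^{-1}$. The laws of $\bR\bm\xi$ and $\bR$ are rotation invariant, and $\bu_t$ takes at most $n$ values. L\'evy's inequality and polarization therefore give
\[
\sup_t|\bu_t^T\bR\bm\xi|=O_p(N^{-3/4}\sqrt{\log N}),\qquad\sup_t|\bu_t^T\bR\bu_\theta-\bu_t^T\bu_\theta/v_\lambda|=o_p(1).
\]
The expansion $(\bW+\lambda\bI)^{-1}=\bR-\bR\mathbf D\bR+\bR\mathbf D\bR\mathbf D\bR+O_p(N^{-3/4})$ now yields, uniformly in $t$,
\[
\bu_t^T\{f_\lambda(\bW)-f_\lambda(\bW_0)\}\bu_t=\lambda v_\lambda^{-2}K_0(t,\theta)\big(N^{-1}\|\bm\eta\|^2-\bm\xi^T\bR\bm\xi\big)+o_p(N^{-1/2}).
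\]
Here $N\bm\xi^T\bR\bm\xi=\sum_{j,l}\sqrt{\tau_j\tau_l}\,\eta_j\eta_lQ_{jl}$, with $\bQ$ computed from $\bW_0$ at $z=-\lambda$. By Lemma~\ref{lem:res}, the $Q_{jl}$ with $j<l$ are centered and uncorrelated, with variance $O(N^{-1})$. The sum therefore equals $\sum_j\eta_j^2\tau_j/(\tau_j+v_\lambda)+o_p(N^{1/2})$. Multiply the last display by $\sqrt{N/2}$, and note that $\tr f_\lambda(\bW)-\tr f_\lambda(\bW_0)=O(1)$ by interlacing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}

\begin{proof}
Lemma~\ref{lem:rank} gives $\nu_\lambda$ and its exterior atoms, and a finite measure is determined by its Stieltjes transform. Identity \eqref{eq:cross} is \eqref{eq:drift} with $\Pi=\Pi_\lambda$.

Let $r$ be the score of the alternative. By Lemmas~\ref{lem:haar} and \ref{lem:lr}, under $H_0$,
\[
\big(\log L_n,\ \sigma_\lambda D_\lambda(\theta)\big)\xrightarrow{d}\big(G(r,\theta)-\|r\|^2/2,\ G(f_\lambda,\theta)\big).
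\]
The stated expansion thus holds exactly when $r=cf_\lambda$ in $\calH$. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile. By Lemma~\ref{lem:limit} and the Neyman--Pearson lemma, the largest limiting power is $\Phi(\|r\|-z_\alpha)$. The test based on $D_\lambda(\theta)$ has limiting power $\Phi(\langle f_\lambda,r\rangle/\sigma_\lambda-z_\alpha)$. The two agree exactly when $r=cf_\lambda$ for some $c\ge0$. Finally,
\[
\langle f_\kappa,r-cf_\lambda\rangle=\int q_\kappa\,d(\nu-c\nu_\lambda),\qquad\kappa>0.
\]
The $f_\kappa$ span a dense subspace of $\calH$ and the $q_\kappa$ determine finite signed measures. Hence $r=cf_\lambda$ if and only if $\nu=c\nu_\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $\calR_\lambda=\emptyset$, then $f_\lambda\in\calC$ by Lemma~\ref{lem:cone}. Lemmas~\ref{lem:limit} and \ref{lem:stein} then give admissibility.

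Suppose $\calR_\lambda\ne\emptyset$, and let $f^*$ be the projection of $f_\lambda$ onto $\calC$. Then
\[
\langle f^*,r\rangle\ge\langle f_\lambda,r\rangle\quad(r\in\calC),\qquad\langle f^*,f_\lambda\rangle=\|f^*\|^2 .
\]
We have $f^*\ne0$, because $\langle f_\lambda,r\rangle=\int q_\lambda d\nu>0$ whenever $\nu\ne0$. We have $f^*\ne f_\lambda$ by Lemma~\ref{lem:cone}. Hence
\[
e_\lambda:=\sigma_\lambda/\|f^*\|\in(1,\infty).
\]
The test $\psi^*=1\{\sup_tG(f^*,t)>c_\alpha\|f^*\|\}$ has size $\alpha$ and power
\[
\beta(\theta,\langle f^*,r\rangle/\|f^*\|)\ge\beta(\theta,e_\lambda\langle f_\lambda,r\rangle/\sigma_\lambda)=\beta\{\theta,e_\lambda a_\lambda(\nu)\}.
\]
It is a limit test by Lemma~\ref{lem:limit} and is admissible by Lemma~\ref{lem:stein}. Suppose a limit test of size $\alpha$ had power at least $\beta(\theta,e\langle f_\lambda,r\rangle/\sigma_\lambda)$ on $\calC_0$, and hence on $\calC$, with $e>e_\lambda$. At $r=kf^*$ this bound is $\beta(\theta,k\|f^*\|e/e_\lambda)$, which exceeds the power of $\psi^*$ for all $\theta$ and $k>0$. This contradicts Lemma~\ref{lem:stein}, and (i) and (ii) follow.

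For (iii), the function $M$ of Lemma~\ref{lem:rank} is positive to the right of $\supp H$. If $b>0$, it decreases strictly on $(0,b)$ from $+\infty$ to $M(b-)=(\lambda-\lambda_c)/b$. Thus $\calR_\lambda$ meets $(0,b)$ exactly when $\lambda<\lambda_c$. This also holds for $b=0$, where $\lambda_c=0$. If $\supp H$ is an interval, there is no other place for an exterior root.

To verify \eqref{eq:id}, let $H=\delta_1$. Then $\calC$ is the ray through $r(x)=x$, which has $\|r\|^2=\gamma$ and profile $\gamma\delta_1$. Hence $\|f^*\|=\sqrt\gamma\,q_\lambda(1)$. Differentiating \eqref{eq:mp} gives $\sigma_\lambda^2=\lambda^2v_\lambda^{-2}\{1/\Psi'(-v_\lambda)-1\}$, and $\Psi'(-v_\lambda)=1-\gamma(1+v_\lambda)^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

\begin{proof}
By Lemma~\ref{lem:limit} we may work in the limit experiment.

(i) If every $\calR_{\lambda_\ell}$ is empty, Lemmas~\ref{lem:cone} and \ref{lem:stein} give admissibility. Suppose $\calR_{\lambda_1}\ne\emptyset$. Take $g$ from Lemma~\ref{lem:sep} with $B=\supp H$, scaled so that $\|g\|=1$, and put
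\[
\xi=G(g,1/2),\qquad G^\perp(f,t)=G(f,t)-\langle f,g\rangle K_0(t,1/2)\,\xi .
\]
Under every $\Pbb_{\theta,r}$, $\xi$ is independent of $G^\perp$ and normal with variance one. Its mean $K_0(1/2,\theta)\int q_g\,d\nu$ is positive when $\nu\ne0$. Let $\varphi$ be the maximum rule, and define
\[
\alpha'=E_0(\varphi\mid G^\perp),\qquad\psi=1\{\Phi(\xi)>1-\alpha'\}.
\]
The two tests have the same size. By the Neyman--Pearson lemma, $\psi$ has strictly greater conditional power unless $\varphi=\psi$ for almost every $\xi$. Since $\langle f_{\lambda_1},g\rangle<0$, the test $\varphi$ rejects for all sufficiently negative $\xi$. Equality thus requires $\alpha'=1$. This fails with positive probability, because $E_0\varphi<1$ by \eqref{eq:split}. Hence $\psi$ dominates $\varphi$.

(ii) Put $\chi(x)=\tan[\pi\{F_{\rm sc}(x)-1/2\}]$ and $C(\bm x)=\sum_\ell w_\ell\chi(x_\ell)$. The supremum of $G_0$ is at least a single value of $G_0$, and at least its $\varpi$-average. Therefore
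\[
1-F_{\rm sc}(x)\ge\Phi(-x),\qquad F_{\rm sc}(-x)\le\Phi(-x/s_0).
\]
Fix $a\in(s_0,1)$. Then $\chi(-ax)/\chi(x)\to-\infty$ as $x\to\infty$. So $C$ tends to $-\infty$ at both $(x,-ax,0,\ldots,0)$ and $(-ax,x,0,\ldots,0)$, and it tends to $+\infty$ at their midpoint. We can thus find $\bm x_0$ and $\bm d\ne0$ with
\begin{equation}\label{eq:nonconvex}
C(\bm x_0\pm\bm d)<c<C(\bm x_0).
\end{equation}
Fix one alternative with $\nu\ne0$, and let $\bm a\neq0$ be its drift vector in \eqref{eq:split}. After a small perturbation of $\bm d$, we may assume $\bm d^T\bm\rho^{-1}\bm a\ne0$. Put
\[
\xi=\frac{\bm d^T\bm\rho^{-1}\bar{\bm G}}{\bm d^T\bm\rho^{-1}\bm d},\qquad\bm T^\perp=\bm T-\xi\bm d .
\]
Under every $\Pbb_{\theta,r}$, $\xi$ is normal with a fixed variance and is independent of $\bm T^\perp$. Its mean is nonzero under the chosen alternative.

We now use the construction of Matthes and Truax \cite{matthes}. Given $\bm T^\perp$, the Cauchy rule accepts when $\xi\in A=\{s:C(\bm T^\perp+s\bm d)\le c\}$. Let $J$ be an interval such that $1_A(\xi)-1_J(\xi)$ is orthogonal to $1$ and $\xi$ under the null law of $\xi$. If $A$ has probability zero or one, take $J=\emptyset$ or $\R$. Otherwise $J$ exists, is unique up to endpoints, and is measurable in $\bm T^\perp$. Indeed, as an interval of fixed probability slides to the right, its first moment increases continuously and strictly between the extreme values possible for that probability. The extremes are attained only by half-lines, so $A=J$ almost everywhere if $J$ is unbounded.

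If $J$ is bounded and nonempty, let $l$ be the affine function that agrees with $s\mapsto e^{\vartheta s}$ at its endpoints. Then
\[
E_0[\{1_A(\xi)-1_J(\xi)\}e^{\vartheta\xi}\mid\bm T^\perp]=E_0[\{1_A(\xi)-1_J(\xi)\}\{e^{\vartheta\xi}-l(\xi)\}\mid\bm T^\perp]\ge0,
\]
because the last integrand is nonnegative by convexity. The inequality is strict if $\vartheta\ne0$ and $A$ is not almost everywhere equal to an interval. By \eqref{eq:nonconvex}, the latter holds whenever $\bm T$ is near $\bm x_0$, an event of positive probability. The test $1\{\xi\notin J\}$ therefore has the same size as the Cauchy rule, has no less power under any alternative, and has more power under the chosen one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:data}}

\begin{proof}
We first show that $\widehat b\to b$ in probability. Under $H_0$, in the notation of Lemma~\ref{lem:res} with $z=-\kappa$,
\[
1-\frac\kappa{\widehat v_\kappa}=\frac1N\sum_j\tau_jQ_{jj}=\frac1N\sum_j\frac{\tau_jy_j}{1+\tau_jy_j}.
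\]
By \eqref{eq:y}, the left side of \eqref{eq:fit} has mean $O(N^{-1/2})$ when $H'=H_p$. A jump changes $1/\widehat v_\kappa$ by $O(N^{-1})$, so the same is true under the alternatives. Hence $H_p$ satisfies \eqref{eq:fit} with probability tending to one.

Conversely, work on the almost sure event that the spectral distribution of $\bW$ converges to $F$. Let $H'$ be a weak limit point, on $[0,\infty]$, of distributions $H_n'$ satisfying \eqref{eq:fit}. By \eqref{eq:mp},
\[
\gamma\int\frac{\tau}{\tau+v_\kappa}\,dH'=1-\frac\kappa{v_\kappa}=\gamma\int\frac\tau{\tau+v_\kappa}\,dH,\qquad1\le\kappa\le2 .
\]
Thus $H'=H$, and $\limsup_n\min\supp H_n'\le b$. Since $\min\supp H_p\to b$, we conclude that $\widehat b\to b$.

The constraint in \eqref{eq:qp} has the form $\widehat\Gamma(\bm c)\ge1$, where $\widehat\Gamma$ is the plug-in version of
\[
\Gamma(\bm c)=\inf_{\tau\ge b}\sum_\ell c_\ell\frac{\sigma_{\lambda_1}q_{\lambda_\ell}(\tau)}{\sigma_{\lambda_\ell}q_{\lambda_1}(\tau)} .
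\]
The ratios are continuous on $[0,\infty]$ and their estimates converge uniformly. So $\widehat\Gamma\to\Gamma$ locally uniformly, and also $\widehat{\bm\rho}\to\bm\rho$. Let $\bm c^*$ be the unique minimizer of $\bm c^T\bm\rho\bm c$ on the closed convex set $\{\Gamma\ge1\}$. The vector $(1,0,\ldots,0)^T$ is always feasible, so $\widehat{\bm c}$ is bounded in probability. The vector $\bm c^*/\widehat\Gamma(\bm c^*)$ is feasible with probability tending to one. Along almost surely convergent subsequences, every limit point of $\widehat{\bm c}$ is therefore feasible and optimal for the limiting program. Hence
\[
\widehat{\bm c}\to\bm c^*,\qquad\widehat e\to e_\Lambda=(\bm c^{*T}\bm\rho\bm c^*)^{-1/2}\ge1 .
\]

Put $f=e_\Lambda\sum_\ell c_\ell^*f_{\lambda_\ell}/\sigma_{\lambda_\ell}$. Then $\|f\|=1$, $T_{\rm lin}=\sup_tG_n(f,t)+o_p(1)$, and $q_f\ge e_\Lambda q_{\lambda_1}/\sigma_{\lambda_1}$ on $[b,\infty)$. Lemma~\ref{lem:haar} gives the size. The limiting power is $\beta(\theta,\int q_f\,d\nu)$, by Lemma~\ref{lem:det} for deterministic alternatives, and by \eqref{eq:drift} and the proof of Lemma~\ref{lem:limit} for probability alternatives. Every profile is carried by $[b,\infty)$, which proves the power bound.

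If $\lambda_1\ge\lambda_c$, then $\nu_{\lambda_1}$ is carried by $[b,\infty)$. By \eqref{eq:cross},
\[
\sigma_{\lambda_1}\ge\langle f,f_{\lambda_1}\rangle=\int q_f\,d\nu_{\lambda_1}\ge\frac{e_\Lambda}{\sigma_{\lambda_1}}\int q_{\lambda_1}d\nu_{\lambda_1}=e_\Lambda\sigma_{\lambda_1},
\]
so $e_\Lambda=1$. If $\lambda_1<\lambda_c$, then $\nu_{\lambda_1}$ has an atom in $(0,b)$. Take $g$ from Lemma~\ref{lem:sep} with $B=[b,\infty)$, and let $\Lambda_0$ be the set of ridge values in $\mathcal K$ that it uses. For small $s>0$, the function $(f_{\lambda_1}+sg)/\sigma_{\lambda_1}$ has norm below one and gives a feasible point of the limiting program. Hence $e_\Lambda>1$.
\end{proof}

\end{document}
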